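\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\lmin}{\lambda_{\min}}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Eigenvalue bounds based on trace increments]{On the sharpness of bounds on the smallest eigenvalue of a positive definite tridiagonal matrix based on trace increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The traces $\Tr(A^{-1}),\ldots,\Tr(A^{-p})$ of a symmetric positive definite tridiagonal matrix $A\in\mathbb{R}^{m\times m}$ are used to bound its smallest eigenvalue $\lmin(A)$ from below. For fixed $p$, the worst-case gap of every such bound grows with $m$. The traces, however, can be computed in $O(m)$ work as sums of the increments $\Tr(A_k^{-j})-\Tr(A_{k-1}^{-j})$ over the leading principal submatrices $A_k$. We ask what the individual increments reveal. First, we find the optimal upper bound $\rho_{p,k}$ on $\lmin(A)$ determined by the $k$th increments. Next, we prove that $\lmin(A)\ge\cos^2\frac{\pi}{p+1}\cdot\min_k\rho_{p,k}$ for all $m$ and all $p\ge2$. The constant is the best one valid for all $m$, and no lower bound that is a minimum over $k$ of functions of the $k$th increments has a better worst-case ratio. These results follow from a sharp inequality for the pivots of $A-sI$ at arbitrary shifts $s<\lmin(A)$, which states that a certain sum of angles is at most $\pi$.
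\end{abstract}

\maketitle

\section{Introduction}
Let $A\in\mathbb{R}^{m\times m}$ be a symmetric positive definite tridiagonal matrix with smallest eigenvalue $\lmin(A)$, and let $A_k$ be its leading principal submatrix of order $k$. Singular value algorithms such as the dqds algorithm \cite{FP} and the orthogonal qd algorithm \cite{vM} take their shifts from lower bounds on $\lmin(A)$, so it matters how far such a bound can fall below the eigenvalue.

A well-studied class of bounds uses the traces $\Tr(A^{-j})$. Yamamoto \cite{Y} showed that the Laguerre bound is the sharpest one that can be formed from $\Tr(A^{-1})$ and $\Tr(A^{-2})$, and determined its gap. The gap can be large. If half of the eigenvalues equal $\lmin(A)$ and the others tend to infinity, the ratio of the bound to $\lmin(A)$ tends to $2/(1+\sqrt{m-1})$. A fixed number of further traces does not remove the dependence on $m$. Anari, Oveis Gharan, Saberi and Srivastava \cite{AOSS} proved that $p\le\log m$ power sums of $m$ nonnegative numbers determine the largest one only up to a factor $m^{\Theta(1/p)}$ in the worst case. The tridiagonal structure is of no help here, since every spectrum occurs for some tridiagonal matrix.

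The computation of the traces, however, produces more than the traces. Differentiating the logarithms of the pivots of $A-\lambda I$, as in \cite{YKY}, yields $\Tr(A^{-j})$ as the sum of the \emph{increments}
\begin{equation}\label{eq:delta}
\delta_k^{(j)}=\Tr(A_k^{-j})-\Tr(A_{k-1}^{-j})\qquad(k=1,\ldots,m),
\end{equation}
where $\Tr(A_0^{-j})=0$. We write $\delta_k=(\delta_k^{(1)},\ldots,\delta_k^{(p)})$.

In this paper, we study what can be gained by inspecting each $\delta_k$ before it is added to the sum. There are two questions. The first is what a single $\delta_k$ implies. We find that it gives an upper bound $\rho_{p,k}$ on $\lmin(A)$, which cannot be improved. The second, and main, question is how large the gap between $\rho_p(A)=\min_k\rho_{p,k}$ and $\lmin(A)$ can be. For every $p\ge2$, the answer is
\begin{equation}\label{eq:main}
\cos^2\frac{\pi}{p+1}\cdot\rho_p(A)\le\lmin(A)\le\rho_p(A),
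\end{equation}
and no larger constant is valid for all $m$. The left-hand side is thus a lower bound whose gap is bounded independently of $m$ and of the eigenvalue distribution. Its worst-case ratio to $\lmin(A)$, taken over all $m$, is optimal among the lower bounds of the form $\min_kF_{m,k}(\delta_k)$. We derive \eqref{eq:main} from a sharp inequality in which the pivots are evaluated at arbitrary shifts below $\lmin(A)$. For dense matrices, \eqref{eq:main} fails with any positive constant independent of $m$.

The cases $p=1$ and $p=2$ are known in other forms. The number $\rho_1(A)$ is the quantity $d_{\min}$ of the dqd transform, which lies between $\lmin(A)$ and $m\lmin(A)$ \cite{FP}. For $p=2$, inequality \eqref{eq:main} turns out to be the criterion for the weighted Hardy inequality due to Tomaselli \cite{T} and, in the discrete case, Bennett \cite{B}. The same factor $4$ appears in Muckenhoupt's criterion \cite{M} and in Chen's basic estimate for birth--death processes, which Chen refines by an iterative procedure \cite{C}. Our result places this factor at the head of the sequence $4,\,2,\,6-2\sqrt5,\,\frac43,\ldots$ of best constants. To our knowledge, \eqref{eq:main} for general $p$ and the inequality for arbitrary shifts are new. The proofs borrow Gauss quadrature \cite{GM} and two devices of circuit theory, namely Richards' cascades of transmission lines \cite{R} and Kuroda's identities \cite{P}.

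Section 2 derives the upper bound and shows that it is optimal. Section 3 determines its gap for arbitrary shifts. In Section 4, we deduce the lower bound and its optimality, and Section 5 concludes the paper.

\section{An optimal upper bound based on the increments}
\subsection{The increments and the pivots}
Denote the diagonal and subdiagonal entries of $A$ by $\alpha_k$ and $\beta_k$. Let $f_k(\lambda)=\det(A_k-\lambda I)$ and $f_0=1$. By Cramer's rule,
\begin{equation}\label{eq:g}
g_k(\lambda)\equiv\frac{f_{k-1}(\lambda)}{f_k(\lambda)}=\left[(A_k-\lambda I)^{-1}\right]_{kk}=\int\frac{d\sigma_k(x)}{x-\lambda},
\end{equation}
where $\sigma_k$ is the spectral measure of $A_k$ with respect to the last coordinate vector. If $A$ is unreduced, that is, if all $\beta_k\ne0$, then $\sigma_k$ has $k$ atoms, one at each eigenvalue of $A_k$. The reciprocal of $g_k$ is the $k$th pivot of $A-\lambda I$, and
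\begin{equation}\label{eq:pivot}
1/g_k(\lambda)=\alpha_k-\lambda-\beta_{k-1}^2g_{k-1}(\lambda)\qquad(k\ge2).
\end{equation}

Expanding $\log f_{k-1}-\log f_k$ at $\lambda=0$ gives
\begin{equation}\label{eq:h}
\frac{g_k(\lambda)}{g_k(0)}=\exp\sum_{j\ge1}\frac{\delta_k^{(j)}\lambda^j}{j}=\sum_{j\ge0}h_j\lambda^j,\qquad
h_j=\frac{1}{g_k(0)}\int\frac{d\sigma_k(x)}{x^{j+1}}.
\end{equation}
Hence $h_0=1$ and $jh_j=\sum_{i=1}^j\delta_k^{(i)}h_{j-i}$, so $\delta_k$ and $(h_1,\ldots,h_p)$ determine each other. Running \eqref{eq:pivot} on power series truncated after $\lambda^p$ yields these numbers for all $k$ in $O(p^2m)$ operations.

\subsection{The optimal upper bound}
Let $r=\lfloor(p+1)/2\rfloor$ and define
\begin{equation}\label{eq:rhopk}
\rho_{p,k}=\min_{\deg Q<r}\frac{\int xQ(x)^2x^{-p-1}d\sigma_k(x)}{\int Q(x)^2x^{-p-1}d\sigma_k(x)}.
\end{equation}
Here and below, polynomials are real, and those for which a denominator vanishes are excluded. The quotient is a weighted mean of eigenvalues of $A_k$, so $\rho_{p,k}\ge\lmin(A_k)\ge\lmin(A)$. By \eqref{eq:h}, $\rho_{p,k}$ is the largest $\rho$ for which the matrix
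\begin{equation}\label{eq:pencil}
\left(h_{p-1-i-j}-\rho\,h_{p-i-j}\right)_{0\le i,j<r}
\end{equation}
is positive semidefinite. It is therefore a function of $\delta_k$.

We now look for a matrix with the same $\delta_k$ whose smallest eigenvalue is close to $\rho_{p,k}$. Let $\mu$ be the image of $d\sigma_k(x)/(g_k(0)x)$ under $y=1/x$. It is a probability measure on $(0,\infty)$ with at most $k$ atoms and with moments $h_j$. Put $\nu=p+1-2r\in\{0,1\}$. The substitution $Q(x)=x^{r-1}R(1/x)$ turns \eqref{eq:rhopk} into
\begin{equation}\label{eq:mu}
\frac1{\rho_{p,k}}=\max_{\deg R<r}\frac{\int y^{\nu+1}R(y)^2d\mu(y)}{\int y^{\nu}R(y)^2d\mu(y)}.
\end{equation}
The right-hand side involves only the moments of order at most $p$. If $y^\nu d\mu$ has at most $r$ atoms, it equals the largest atom, because $R$ can be chosen to vanish at the others. Given $\varepsilon>0$, we choose a measure $\mu'$ on $(0,\infty)$ with the same moments up to order $p$ as follows.
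\begin{itemize}
\item If $\mu$ has at most $r$ atoms, take $\mu'=\mu$.
\item If $\mu$ has more than $r$ atoms and $p=2r-1$, take the $r$-point Gauss rule of $\mu$.
\item If $\mu$ has more than $r$ atoms and $p=2r$, let $J$ be the Jacobi matrix of $\mu$ of order $r+1$, which is positive definite. The moments $[J^j]_{11}=h_j$, $j\le2r$, do not involve the last diagonal entry of $J$. Lower this entry until $J$ becomes singular. The spectral measure of $J$ for the first coordinate then has $r$ positive atoms and one at $0$. Since $\nu=1$, the largest atom is $1/\rho_{p,k}$. Take for $\mu'$ the spectral measure obtained by stopping slightly earlier.
\end{itemize}
In each case $\mu'$ has at most $k$ atoms, and their reciprocals are at least $\rho_{p,k}-\varepsilon$.

Every finitely supported probability measure is the spectral measure of an unreduced symmetric tridiagonal matrix for the last coordinate \cite{GM}. Apply this to the normalized image of $d\mu'(y)/y$ under $x=1/y$. Place the resulting matrix as a diagonal block ending at row $k$, and fill the remaining diagonal positions of an $m\times m$ matrix with a large number. This proves the following theorem.

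\begin{The}\label{T:upper}
Let $A\in\mathbb{R}^{m\times m}$ be symmetric positive definite and tridiagonal, $p\ge1$ and $1\le k\le m$. Then $\lmin(A)\le\rho_{p,k}$. For every $\varepsilon>0$, there is a symmetric positive definite tridiagonal $A'\in\mathbb{R}^{m\times m}$ with the same $\delta_k$ such that $\lmin(A')\ge\rho_{p,k}-\varepsilon$.
\end{The}

\section{The gap between the upper bound and the smallest eigenvalue}
The bound $\rho_{p,k}$ comes from $p+1$ Taylor coefficients of $g_k$ at the origin. It is no harder to treat values of $g_k$ at arbitrary points. In this section, $A$ is any real symmetric tridiagonal matrix, $N\ge2$, and $s=(s_1,\ldots,s_N)$ is a list of shifts $s_j<\lmin(A)$, possibly repeated. Let $r=\lfloor N/2\rfloor$ and $W(x)=\prod_{j=1}^N(x-s_j)$, and define
\begin{equation}\label{eq:rhok}
\rho_k=\min_{\deg Q<r}\frac{\int xQ^2W^{-1}d\sigma_k}{\int Q^2W^{-1}d\sigma_k},\qquad
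\rho(A;s)=\min_{1\le k\le m}\rho_k .
\end{equation}
Since $\deg(xQ^2)<N$, partial fractions show that $\rho_k$ is determined by the values $g_k(s_j)$, together with derivatives at repeated shifts. As before, $\rho_k\ge\lmin(A_k)\ge\lmin(A)$. We measure the gap by
\begin{equation}\label{eq:Theta}
\Theta(\lambda,\rho)=\sum_{j=1}^N\arctan\sqrt{\frac{\rho-\lambda}{\lambda-s_j}}\qquad\Bigl(\max_js_j<\lambda\le\rho\Bigr),
\end{equation}
and we will show that the supremum of $\Theta(\lmin(A),\rho(A;s))$ is $\pi$.

This quantity is unchanged when $A$ and the shifts are translated together. We therefore normalize so that $\lmin(A)=0$, and write
\[
s_j=-\kappa_j^2\quad(\kappa_j>0),\qquad\omega_j(t)=\arctan(t/\kappa_j).
\]
Then $\Theta(0,t^2)=\sum_j\omega_j(t)$ for $t\ge0$.

\subsection{Cascades}
We use three kinds of $2\times2$ matrices whose entries are polynomials in $\lambda$:
\[
L(l)=\begin{pmatrix}1&-\lambda l\\0&1\end{pmatrix},\qquad
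C(\gamma)=\begin{pmatrix}1&0\\\gamma&1\end{pmatrix},\qquad
U_j(z)=\begin{pmatrix}\kappa_j&-\lambda z\\1/z&\kappa_j\end{pmatrix}.
\]
In circuit theory they correspond to a series inductor, a shunt capacitor and a section of transmission line. For $l,\gamma,z>0$, direct multiplication verifies Kuroda's identities
\begin{equation}\label{eq:kuroda}
\begin{aligned}
L(l)\,U_j(z)&=U_j(z')\,C\bigl(l/(zz')\bigr),&\qquad z'&=z+\kappa_jl,\\
C(\gamma)\,U_j(z)&=U_j(z'')\,L(\gamma zz''),&\qquad 1/z''&=1/z+\kappa_j\gamma.
\end{aligned}
\end{equation}
Thus a factor $L$ or $C$ can be moved to the right through a factor $U_j$. It changes its type, and all parameters stay positive.

A \emph{cascade} is a product $T=U_1(z_1)\cdots U_N(z_N)$ with all $z_j>0$. It satisfies $\det T=W$, $T_{11}(0)>0$ and $T_{21}(0)>0$. Let $t>0$ and $S=\operatorname{diag}(t,1)$. At $\lambda=t^2$, the entries of $S^{-1}U_jS$ have degree at most one in $t$. Hence $T_{11}(t^2)$ and $tT_{21}(t^2)$ have degree at most $N$ in $t$, that is,
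\begin{equation}\label{eq:deg}
\deg T_{11}\le r,\qquad\deg T_{21}\le N-1-r.
\end{equation}

For a product $M$ of matrices of the three kinds, let $\widehat M(t)$ be the value of $(\det M)^{-1/2}S^{-1}MS$ at $\lambda=t^2$. This operation respects products, $\det\widehat M=1$, and
\[
\widehat L=\begin{pmatrix}1&-tl\\0&1\end{pmatrix},\quad
\widehat C=\begin{pmatrix}1&0\\t\gamma&1\end{pmatrix},\quad
\widehat U_j=\begin{pmatrix}\cos\omega_j&-z\sin\omega_j\\z^{-1}\sin\omega_j&\cos\omega_j\end{pmatrix},
\]
where $\omega_j=\omega_j(t)$. For a cascade $T$, the first column of $\widehat T(t)$ is a positive multiple of $(T_{11}(t^2),\,tT_{21}(t^2))^\top$. The number $\pi$ enters through the following lemma.

\begin{Lem}\label{L:trace}
Let $\tau>0$ satisfy $\sum_j\omega_j(\tau)=\pi$. Let $T$ be a cascade such that $T_{11}+\eta T_{21}>0$ on $[0,\tau^2]$ for some $\eta\ge0$, and write $\widehat T(\tau)=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$. Then $c>0$ and $a+d<-2$.
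\end{Lem}

\begin{proof}
For $0<t\le\tau$ and $y=(y_0,\ldots,y_N)\in\mathbb{R}^{N+1}$, let
\[
\mathcal Q_t(y)=\sum_{j=1}^N\frac{z_j}{\sin\omega_j}\left\{(y_{j-1}^2+y_j^2)\cos\omega_j-2y_{j-1}y_j\right\}.
\]
Call $y$ a solution if there are $w_0,\ldots,w_N$ with $(w_{j-1},y_{j-1})^\top=\widehat U_j\,(w_j,y_j)^\top$ for $j=1,\ldots,N$. The $j$th relation is equivalent to
\[
w_j=\frac{z_j}{\sin\omega_j}(y_{j-1}-y_j\cos\omega_j),\qquad
w_{j-1}=\frac{z_j}{\sin\omega_j}(y_{j-1}\cos\omega_j-y_j).
\]
Hence $y$ is a solution if and only if $\partial\mathcal Q_t/\partial y_j=0$ for $0<j<N$. For a solution, $\partial\mathcal Q_t/\partial y_0=2w_0$, and the sum telescopes to
\begin{equation}\label{eq:tele}
\mathcal Q_t(y)=w_0y_0-w_Ny_N .
\end{equation}

Consider the form $t\mathcal Q_t(y)+\eta y_0^2$ on the subspace $y_N=0$. As $t\to0$, it tends to the positive definite form $\sum_j\kappa_jz_j(y_{j-1}-y_j)^2+\eta y_0^2$. Suppose that it is singular for some $t\in(0,\tau]$. A nonzero vector in its kernel is a solution with $y_N=0$, $w_N\ne0$ and $tw_0+\eta y_0=0$. Since $(w_0,y_0)^\top$ is $w_N$ times the first column of $\widehat T(t)$, this gives $T_{11}(t^2)+\eta T_{21}(t^2)=0$, contrary to the assumption. By continuity, the form is positive definite for all $t\in(0,\tau]$. In particular,
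\begin{equation}\label{eq:pd}
\mathcal Q_t\text{ is positive definite on the subspace }y_0=y_N=0.
\end{equation}

The solution with $(w_N,y_N)=(1,0)$ is nonzero and has $y_0=\widehat T_{21}(t)$. By \eqref{eq:tele} and \eqref{eq:pd}, this number cannot vanish for $0<t\le\tau$. It is positive for small $t$, so $c>0$.

Now let $t=\tau$ and $\varphi_j=\omega_1+\cdots+\omega_j$, so that $\varphi_0=0$ and $\varphi_N=\pi$. Since $\cos(\varphi_j-\varphi_{j-1})=\cos\omega_j$, we have
\[
\mathcal Q_\tau\bigl((\cos\varphi_j)_j\bigr)+\mathcal Q_\tau\bigl((\sin\varphi_j)_j\bigr)=0.
\]
The second term is positive by \eqref{eq:pd}, so the first is negative. Again by \eqref{eq:pd}, $\mathcal Q_\tau$ attains a minimum subject to $y_0=1$ and $y_N=-1$, and we have just seen that this minimum is negative. The minimizer is a solution, so $1=cw_N-d$ and $w_0=aw_N-b$. Using $ad-bc=1$, we get $w_N=(1+d)/c$ and $w_0=(1+a)/c$. By \eqref{eq:tele}, the minimum is $(a+d+2)/c$. Hence $a+d<-2$.
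\end{proof}

Next, we attach a cascade to each row $k>r$ of $A$. Assume that $A$ is unreduced and $m>r$. Let $q_k=f_k(0)/f_{k-1}(0)$. By strict interlacing, $q_k>0$ for $k<m$, while $q_m=0$. Put
\[
l_1=1,\qquad l_{k+1}=\frac{l_kq_k^2}{\beta_k^2},\qquad\eta_k=l_kq_k,\qquad
\Phi_k=\frac1{f_{k-1}(0)}\begin{pmatrix}l_k(f_k-q_kf_{k-1})\\f_{k-1}\end{pmatrix}.
\]
For $k<m$, multiplication by $C(1/\eta_k)$ changes the second component of $\Phi_k$ into $f_k/f_k(0)$. Moreover, the three-term recurrence and $\alpha_{k+1}-q_{k+1}=\beta_k^2/q_k$ give
\[
f_{k+1}-q_{k+1}f_k=\frac{\beta_k^2}{q_k}(f_k-q_kf_{k-1})-\lambda f_k .
\]
Multiplying this by $l_{k+1}/f_k(0)$ and writing $e=(0,1)^\top$, we obtain
\begin{equation}\label{eq:ladder}
\Phi_1=L(l_1)\,e,\qquad\Phi_{k+1}=L(l_{k+1})\,C(1/\eta_k)\,\Phi_k\quad(k<m).
\end{equation}

\begin{Lem}\label{L:cascade}
Let $A$ be unreduced, $\lmin(A)=0$ and $m>r$. There are cascades $T^{(k)}$, $r<k\le m$, with the following properties.
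\begin{itemize}
\item[(i)] $\Phi_{r+1}$ is a positive constant multiple of $T^{(r+1)}L(l)\,e$ for some $l\ge0$.
\item[(ii)] For $r<k<m$, we have $L(l_{k+1})\,C(1/\eta_k)\,T^{(k)}=T^{(k+1)}E_k$, where $E_k$ has the form $L(l)C(\gamma)$ or $C(\gamma)L(l)$ with $l,\gamma>0$.
\item[(iii)] $T^{(k)}_{11}+\eta_kT^{(k)}_{21}>0$ on $[0,\rho_k)$.
\end{itemize}
\end{Lem}

\begin{proof}
By \eqref{eq:ladder}, $\Phi_{r+1}$ arises from $e$ by applying $2r+1$ factors, alternately of type $L$ and $C$ and starting with $L$. We claim that after $n\le N$ factors the vector is a positive multiple of $U_1(z_1)\cdots U_n(z_n)\,e$ for some $z_j>0$. Suppose that this holds for some $n<N$. The next factor has type $L$ if $n$ is even and type $C$ if $n$ is odd. In either case it has type $L$ after being moved through the $n$ factors $U_j$ by \eqref{eq:kuroda}. Since $L(l)\,e=\kappa_{n+1}^{-1}U_{n+1}(\kappa_{n+1}l)\,e$, the claim holds for $n+1$.

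If $N=2r+1$, the claim is (i) with $l=0$. If $N=2r$, one factor of type $L$ remains, and moving it through the cascade gives (i). We then define $T^{(k+1)}$ by moving $C(1/\eta_k)$ and $L(l_{k+1})$ through $T^{(k)}$, which gives (ii).

To prove (iii), write $T=T^{(k)}$ and $P=T_{11}+\eta_kT_{21}$. By (i), (ii) and \eqref{eq:ladder}, $\Phi_k$ equals $T$ times a vector of polynomials. Since $(-T_{21},T_{11})\,T=(0,W)$, the polynomial
\[
f_{k-1}(0)\,(-T_{21},T_{11})\,\Phi_k=f_k\cdot(Pg_k-l_kT_{21})
\]
is divisible by $W$. Let $\deg Q<r$. As $f_k(s_j)\ne0$, the rational function $Q\,(Pg_k-l_kT_{21})/W$ has no poles at the shifts. By \eqref{eq:deg}, it is $O(\lambda^{-2})$ at infinity, so its residues sum to zero. In view of \eqref{eq:g}, this means that
\begin{equation}\label{eq:orth}
\int PQ\,W^{-1}d\sigma_k=0\qquad(\deg Q<r).
\end{equation}
We have $P(0)>0$. If $x_0$ is a real zero of $P$, take $Q=P/(x-x_0)$ in \eqref{eq:orth} to get $\int(x-x_0)Q^2W^{-1}d\sigma_k=0$. Since $\sigma_k$ has $k>r$ atoms, this $Q$ is admissible in \eqref{eq:rhok}, and therefore $\rho_k\le x_0$. This proves (iii).
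\end{proof}

\subsection{The largest possible gap}
The two lemmas lead to our main inequality.

\begin{The}\label{T:angle}
For every real symmetric tridiagonal matrix $A$ and all shifts $s_1,\ldots,s_N<\lmin(A)$, $N\ge2$,
\begin{equation}\label{eq:angle}
\sum_{j=1}^N\arctan\sqrt{\frac{\rho(A;s)-\lmin(A)}{\lmin(A)-s_j}}\le\pi .
\end{equation}
\end{The}

\begin{proof}
The measure $\sigma_k$ depends only on the unreduced diagonal block of $A$ that contains row $k$. Replacing $A$ by a block with eigenvalue $\lmin(A)$ therefore cannot decrease $\rho(A;s)$. So we may assume that $A$ is unreduced and $\lmin(A)=0$.

Suppose that \eqref{eq:angle} is false. Then there is $\tau>0$ such that $\sum_j\omega_j(\tau)=\pi$ and $\tau^2<\rho_k$ for all $k$. For $k\le r$ we have $\rho_k=\lmin(A_k)$, because $Q$ can be chosen to vanish at the other eigenvalues of $A_k$. It follows that $m>r$ and $f_r(\tau^2)>0$.

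Take the cascades of Lemma \ref{L:cascade} and write $\widehat T^{(k)}(\tau)=\left(\begin{smallmatrix}a_k&b_k\\c_k&d_k\end{smallmatrix}\right)$. Part (iii) of that lemma and Lemma \ref{L:trace} give
\begin{equation}\label{eq:three}
\tau a_k+\eta_kc_k>0,\qquad c_k>0,\qquad a_k+d_k<-2\qquad(r<k\le m).
\end{equation}
We show by induction that $d_k>-1$. By \eqref{eq:three}, this implies $a_k<-1$.

The second component of $\Phi_{r+1}$ at $\lambda=\tau^2$ is $f_r(\tau^2)/f_r(0)>0$. By Lemma \ref{L:cascade}(i), it is a positive multiple of $d_{r+1}-\tau lc_{r+1}$ with $l\ge0$. Hence $d_{r+1}>0$.

Assume now that $d_k>-1$ for some $k$ with $r<k<m$, and put
\[
(\tilde c,\tilde d)=(c_k,d_k)+\frac{\tau}{\eta_k}(a_k,b_k).
\]
Then $\tilde c>0$ by \eqref{eq:three}, and $a_k\tilde d-b_k\tilde c=1$. If $b_k\ge0$, then $\tilde d\ge d_k>-1$. If $b_k<0$, then $a_k\tilde d<1$, and $a_k<-1$ gives $\tilde d>1/a_k>-1$. Thus $\tilde d>-1$ in both cases. Comparing second rows in Lemma \ref{L:cascade}(ii), we find $(\tilde c,\tilde d)=(c_{k+1},d_{k+1})\widehat E_k(\tau)$. Therefore
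\[
d_{k+1}=\begin{cases}\tilde d+\tau l\,c_{k+1}&\text{if }E_k=L(l)C(\gamma),\\
\tilde d+\tau l\,\tilde c&\text{if }E_k=C(\gamma)L(l).\end{cases}
\]
Hence $d_{k+1}>\tilde d>-1$, which completes the induction.

In particular, $a_m<-1$. But $\eta_m=0$, so the first inequality of \eqref{eq:three} gives $a_m>0$. This is a contradiction.
\end{proof}

The bound $\pi$ is approached by long, nearly Toeplitz matrices with a slowly decreasing diagonal.

\begin{The}\label{T:sharp}
Let $N\ge2$, $\max_js_j<\lambda<\rho$ and $\Theta(\lambda,\rho)<\pi$. Then there is a real symmetric tridiagonal matrix $A$ with $\lmin(A)=\lambda$ and $\rho(A;s)>\rho$.
\end{The}

\begin{proof}
We may take $\lambda=0$. Call a compactly supported measure $\sigma$ on $[0,\infty)$ \emph{good} if the form
\begin{equation}\label{eq:good}
Q\mapsto\int(x-\rho)\,Q^2W^{-1}d\sigma
\end{equation}
is positive definite on the polynomials of degree less than $r$. If $\sigma_k$ is good, then $\rho_k>\rho$.

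First, consider the weight $\sqrt x$ on $[0,\infty)$. Let $n=\lfloor(N-1)/2\rfloor$, and define a polynomial $G$ of degree $n$ by
\[
t\,G(t^2)=\operatorname{Im}\prod_{j=1}^N(\kappa_j+it)=W(t^2)^{1/2}\sin\sum_{j=1}^N\omega_j(t).
\]
Its zeros are the $n$ points $x>0$ with $\Theta(0,x)=\pi,2\pi,\ldots,n\pi$, and they all exceed $\rho$. For $\deg Q<n$,
\[
\int_0^\infty\frac{G(x)Q(x)\sqrt x}{W(x)}\,dx=\operatorname{Im}\int_{-\infty}^\infty\frac{t\,Q(t^2)}{\prod_j(\kappa_j-it)}\,dt=0,
\]
because the last integrand is $O(t^{-2})$ and has no poles in the closed upper half-plane. The weight $\sqrt x/W(x)$ has finite moments up to order $2n-1$, so the zeros of $G$ are the nodes of its $n$-point Gauss rule. This rule has positive weights and is exact for $(x-\rho)Q^2$. Hence, for $d\sigma=\sqrt x\,dx$, the form \eqref{eq:good} is positive definite on the polynomials of degree less than $n$.

Next, let $d\sigma^K=\sqrt x\,(1-x/(4K))^{1/2}dx$ on $[0,4K]$, and consider the matrix of \eqref{eq:good} in the basis $1,x,\ldots,x^{r-1}$ as $K\to\infty$. If $N$ is odd, then $r=n$ and the matrix converges to the positive definite matrix just found. If $N$ is even, then $r=n+1$. The last diagonal entry tends to $+\infty$, all other entries have finite limits, and the leading block of order $n$ has a positive definite limit. In both cases $\sigma^K$ is good for large $K$. Fix such a $K$.

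The translate of $\sigma^K$ by any $\xi\ge0$ is also good. Indeed, $\chi(x)=W(x)/W(x+\xi)$ is positive and nondecreasing on $[0,\infty)$, so
\[
\frac{x+\xi-\rho}{W(x+\xi)}\ge\frac{(x-\rho)\chi(x)}{W(x)}\ge\chi(\rho)\,\frac{x-\rho}{W(x)}\qquad(x\ge0).
\]

Finally, take the matrix of order $m$ with $\alpha_k=2K+2\rho(1-k/m)$ and $\beta_k=-K$. Its smallest eigenvalue $\varepsilon_m$ is positive, and its trailing principal submatrix of order $\lfloor\sqrt m\rfloor$ shows that $\varepsilon_m\to0$. Let $A$ be this matrix minus $\varepsilon_mI$, so that $\lmin(A)=0$.

Suppose that for every $m$ there is an index $k=k(m)$ with $\rho_k\le\rho$. Since $\rho_k\ge\lmin(A_k)\ge2\rho(1-k/m)-\varepsilon_m$, we have $k\to\infty$. Along a subsequence, $2\rho(1-k/m)$ tends to some $\xi\ge0$. The measures $\sigma_k$ are supported in $[0,4K+2\rho]$, and the $j$th moment $[A_k^j]_{kk}$ involves only the last $j+1$ rows of $A_k$. Hence $\sigma_k$ converges weakly to the spectral measure of the semi-infinite tridiagonal Toeplitz matrix with diagonal $2K+\xi$ and subdiagonal $-K$. This is the semicircle law on $[\xi,\xi+4K]$, which is a normalized translate of $\sigma^K$ and hence good. So $\sigma_k$ is good for large $m$ in the subsequence, contradicting $\rho_k\le\rho$.
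\end{proof}

\section{An optimal lower bound based on the increments}
We now return to the traces. For $p\ge2$, let
\begin{equation}\label{eq:Lp}
\ell_p(A)=\cos^2\frac{\pi}{p+1}\cdot\min_{1\le k\le m}\rho_{p,k}.
\end{equation}
We call $\ell$ a \emph{termwise lower bound} if $\ell(A)=\min_kF_{m,k}(\delta_k)$ for some functions $F_{m,k}:\mathbb{R}^p\to\mathbb{R}\cup\{+\infty\}$, and $\ell(A)\le\lmin(A)$ for all symmetric positive definite tridiagonal matrices of all orders $m$. Such a bound is evaluated by keeping a running minimum while the traces are summed.

\begin{The}\label{T:lower}
Let $p\ge2$. Every symmetric positive definite tridiagonal matrix $A$ satisfies
\begin{equation}\label{eq:lower}
\cos^2\frac{\pi}{p+1}\le\frac{\ell_p(A)}{\lmin(A)}\le1,
\end{equation}
and the supremum of the ratio over all such matrices, of all orders, is $1$. Moreover, over the same class, every termwise lower bound $\ell$ satisfies
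\[
\inf_A\frac{\ell(A)}{\lmin(A)}\le\cos^2\frac{\pi}{p+1}.
\]
\end{The}

\begin{proof}
Take $N=p+1$ and $s_1=\cdots=s_N=0$. Then $\rho_k=\rho_{p,k}$ and $\Theta(\lambda,\rho)=(p+1)\arccos\sqrt{\lambda/\rho}$. The left inequality of \eqref{eq:lower} follows from Theorem \ref{T:upper}, and the right one from Theorem \ref{T:angle}.

Let $1<\rho<1/\cos^2\frac{\pi}{p+1}$. By Theorem \ref{T:sharp}, there is a matrix $A$ with $\lmin(A)=1$ and $\rho_{p,k}>\rho$ for all $k$. Thus $\ell_p(A)>\rho\cos^2\frac{\pi}{p+1}$. If $\ell$ is a termwise lower bound, then $F_{m,k}(\delta_k)\le1$ for some $k$. Theorem \ref{T:upper} provides a matrix $A'$ of the same order with the same $\delta_k$ and with $\lmin(A')\ge\rho$. Hence $\ell(A')/\lmin(A')\le1/\rho$. Both remaining assertions follow by letting $\rho\to1/\cos^2\frac{\pi}{p+1}$.
\end{proof}

We look at three ranges of $p$.
\begin{itemize}
\item For $p=2$, we have $\rho_{2,k}=h_1/h_2$, and
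\[
\ell_2(A)=\frac14\min_k\frac{2\delta_k^{(1)}}{(\delta_k^{(1)})^2+\delta_k^{(2)}}.
\]
The fraction is the formula of the Bailey bound in \cite{Y}, with the traces replaced by their increments. To see the link with the Hardy inequality, let $A=BB^\top$ be unreduced with $B$ lower bidiagonal. Up to sign changes of rows and columns, $[B^{-1}]_{ij}=\sqrt{u_iv_j}$ for $j\le i$, with $u_i,v_j>0$. Put $V_k=v_1+\cdots+v_k$. The last column of $A_k^{-1}$ is proportional to $(\sqrt{v_j})_{j\le k}$, and $h_2/h_1$ is its Rayleigh quotient for $A_k^{-1}$. Hence $1/\rho_{2,k}=V_k^{-1}\sum_{i\le k}u_iV_i^2$, which is the quantity in the criterion of \cite{T,B}.
\item For $p=3$ and $p=4$, the pencil \eqref{eq:pencil} is $2\times2$, so each row requires at most one quadratic equation. The guaranteed ratios are $\frac12$ and $(3+\sqrt5)/8>0.65$.
\item For large $p$, the worst-case relative error $\sin^2\frac{\pi}{p+1}$ is asymptotic to $\pi^2/p^2$.
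\end{itemize}

Applying \eqref{eq:lower} to $A-s^{(n)}I$ shows that the shifts $s^{(0)}=0$, $s^{(n+1)}=s^{(n)}+\ell_p(A-s^{(n)}I)$, stopped if they reach $\lmin(A)$, satisfy
\[
0\le\lmin(A)-s^{(n)}\le\lmin(A)\sin^{2n}\frac{\pi}{p+1}
\]
in exact arithmetic. The same estimate holds if each step uses the larger of $\ell_p$ and the Laguerre bound. The two bounds complement each other, since the Laguerre bound is the sharper one when $\lmin(A)$ is sufficiently small relative to all other eigenvalues.

Finally, we show that the tridiagonal structure is needed. The definitions of $\delta_k$ and $\rho_{p,k}$ make sense for every symmetric positive definite matrix. Let $H_k$ be the symmetric tridiagonal Toeplitz matrix of order $k$ with diagonal $3$ and subdiagonal $1$, whose spectrum lies in $(1,5)$. Given $0<\varepsilon<1$, choose
\[
1=x_1=\cdots=x_{r+1}\ge x_{r+2}\ge\cdots\ge x_m=\varepsilon .
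\]
The lists consisting of $x_k$ and the eigenvalues of $H_{k-1}$ interlace for consecutive $k$. By the converse of Cauchy's interlacing theorem, they are the spectra of the submatrices $A_k$ of some symmetric matrix $A$. For $k\le r+1$ we have $\rho_{p,k}\ge\lmin(A_k)=1$. For $k>r+1$, the increment $\delta_k^{(j)}$ differs from the last increment of $H_{k-1}$ by $x_k^{-j}-x_{k-1}^{-j}$. The matrices \eqref{eq:pencil} with $\rho=\frac12$ for the last rows of these $H_{k-1}$ are positive definite and converge to a positive definite limit. If the steps $x_{k-1}-x_k$ are small enough, the corresponding matrices for $A$ are therefore positive definite too. Then $\rho_p(A)\ge\frac12$, although $\lmin(A)=\varepsilon$.

\section{Conclusion}
We studied the increments that make up the traces $\Tr(A^{-1}),\ldots,\Tr(A^{-p})$ of a symmetric positive definite tridiagonal matrix. Each row gives an optimal upper bound on the smallest eigenvalue. For $p\ge2$, the least of these bounds exceeds the eigenvalue by a factor of at most $1/\cos^2\frac{\pi}{p+1}$, and this is the best factor valid for all orders. The resulting lower bound has the best worst-case ratio among termwise bounds. For pivots at arbitrary shifts below the spectrum, the corresponding sharp statement is the angle inequality \eqref{eq:angle}. All results concern exact arithmetic. The effect of rounding errors on the pencils \eqref{eq:pencil}, and the performance of the bounds as dqds shifts, remain to be examined.

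\end{document}
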